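# How Small Can the Drop in Score Variance Be? Sharp Limits for Parent Identification by Variance Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The PICK algorithm of Chen and Yi declares $j$ a parent of a leaf $l$ when the variance of the score of $j$ drops after $l$ is removed. We determine how small this drop can be for a contemporaneous edge in an additive Gaussian noise model with $C^1$ links, on any network. Let $\Delta$ be the drop in noise units. Let $R$ be the strength of the edge, a truncated prediction loss that is equivalent to conditional mutual information when the leaf link is bounded by its noise level.

If the other children of $j$ depend on it with total squared slope at most $\kappa-1$, and $\Delta\le1$, then the largest possible $R$ is, up to universal constants,
$$\frac{\Delta^{1/\kappa}}{\sqrt{1+(\kappa-1)\kappa^{-2}\log(1/\Delta)}}.$$
If only the score variance of $j$ is bounded, by a large constant, and $j$ has $k$ other children, then an edge of constant strength can give a drop as small as the inverse of an exponential tower of height $k$. This height is exact. As a result, PICK with exact scores can need a tower of samples to find an edge that a sign test detects from a constant number. It can need exponentially many in $k$ even when all links have bounded derivatives.

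## 1 Introduction

Causal discovery aims to recover a directed acyclic graph (DAG) from data. For nonlinear models with additive Gaussian noise, Rolland et al. (2022) showed that the score, the gradient of the log-density, reveals the leaves of the graph. Removing leaves one at a time gives a causal order. The edges are then selected by regression, which is the expensive step.

Chen and Yi (2024) proposed a shortcut, PICK, for static data and for temporal data on networks. When a leaf is removed, the score variance of each of its parents decreases, and that of every other node is unchanged. The parents can therefore be read from scores that have already been computed.

That theorem is qualitative. To be useful, the drop must exceed the error with which it is measured, and later pruning cannot restore a missed edge. One would hope that a strong edge always gives a large drop. If $l$ is the only child of $j$, this follows from the Gaussian Poincaré inequality. We show that it fails once $j$ also reaches $l$ through another child, and we determine the extent of the failure.

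Our contributions, all for contemporaneous edges, are the following.

1. Under a bound $\kappa-1$ on the total squared slope from $j$ to its other children, we find the optimal relation between drop and strength up to universal constants (Theorem 1). For fixed $\kappa>1$, the smallest drop at strength $R\to0$ has order $R^\kappa\log^{\kappa/2}(1/R)$.
2. Under a bound on the score variance alone, the worst-case drop is an inverse tower whose height equals the number of other children (Theorem 2).
3. We derive sample lower bounds for PICK with exact scores, and for a wider class of tests based on derivatives of the log-density (Theorem 3).

## 2 Related works

The population drop of PICK is the parent score of Xu et al. (2024). Up to a noise factor, it is also the mean square of the mixed derivative of the log-density from which DAS selects edges (Montagna et al., 2023). Zhu et al. (2023) bound the sample complexity of score-based ordering in terms of an assumed margin. Kang et al. (2026) use a different comparison of Fisher informations, which omits the candidate parent and keeps the child. They prove consistency under assumed margins, and their separation examples concern ordering. We ask how small the margin of PICK can be for an edge of given strength.

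The closest quantitative results assume a functional inequality. For independent inputs, Poincaré inequalities bound total Sobol' indices by mean squared derivatives (Sobol' and Kucherenko, 2009; Lamboni et al., 2013). Baptista et al. (2024) bound conditional mutual information by a Hessian score under a log-Sobolev assumption. Such bounds are linear. Theorem 1 shows that no linear bound holds over Gaussian noise models with bounded slopes, and gives the optimal replacement.

It is known that regions of low density can hide information from scores (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Our examples build on this idea, with the region created by conditioning on the other children of the parent. The main estimate is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Deriving such inequalities from Hardy-type criteria follows Barthe et al. (2005). Lemma 2(ii) is the fully adaptive composition bound for Gaussian differential privacy (Smith and Thakurta, 2022; Koskela et al., 2023), and we include its short proof. To our knowledge, the sharp rate and the tower are new.

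## 3 Preliminaries and Problem Setup

**Notation.** We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Set $\exp_0(t)=t$ and $\exp_{k+1}(t)=e^{\exp_k(t)}$. A set of nodes is *ancestral* if it contains the parents of its members.

**Problem Setup.** Fix one unit and one time in the model of Chen and Yi. Its features satisfy
$$X_i=f_i(X_{\mathsf{pa}(i)},U)+\sigma_iZ_i,\qquad i=1,\dots,d.$$
The links $f_i$ are $C^1$, and the $Z_i$ are independent standard normal variables, independent of $U$. The vector $U$ collects the lagged, network-aggregated features. We allow it to have any law, so nothing is assumed about the network. Static data correspond to constant $U$.

For a set $S$, let $p_S$ be the density of $X_S$ given $U$, and let $s_i^S=\partial_i\log p_S$. Fix an ancestral set $S$, a leaf $l$ of $S$ and a parent $j\in S$ of $l$. Let $\mathcal C$ be the set of children of $j$ in $S\setminus\{l\}$, and put $k=|\mathcal C|$. The variance identity behind PICK reads, in noise units,
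$$J:=\sigma_j^2\operatorname{Var}\big(s_j^{S\setminus l}\big)=1+\sum_{c\in\mathcal C}\mathbb E\Big(\frac{\sigma_j\partial_jf_c}{\sigma_c}\Big)^2,$$
$$\Delta:=\sigma_j^2\Big[\operatorname{Var}\big(s_j^{S}\big)-\operatorname{Var}\big(s_j^{S\setminus l}\big)\Big]=\mathbb E\Big(\frac{\sigma_j\partial_jf_l}{\sigma_l}\Big)^2 .$$
We assume $J<\infty$ and call $\Delta$ the *drop*.

Let $Y=(U,X_{S\setminus\{j,l\}})$ and $h=f_l/\sigma_l$. The *strength* of the edge is
$$R:=\inf_{\gamma}\ \mathbb E\min\{(h-\gamma(Y))^2,\,1\},$$
where $\gamma$ ranges over measurable functions. It is the truncated loss from predicting the mean of the leaf without $X_j$. For bounded links it agrees with the usual measures of strength.

**Lemma 1.** *If $|f_l|\le\sigma_l$, then*
$$R\le\mathbb E\operatorname{Var}(h\mid Y)\le4R,\qquad R/4\le I(X_j;X_l\mid Y)\le2R.$$

Theorem 1 uses the following condition, with a parameter $\kappa\ge1$.

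**Assumption 1 (Bounded slopes).** Everywhere, $\sum_{c\in\mathcal C}(\sigma_j\partial_jf_c/\sigma_c)^2\le\kappa-1$.

This is the pointwise version of $J\le\kappa$. It places no restriction on the leaf link.

## 4 The Limits of Variance Comparison

### 4.1 Illustration of the main idea with three nodes

The following informal calculation explains the exponent. Let $X$ be standard normal, let $\kappa=1+\Lambda^2$, and consider smoothed versions of
$$Y=\Lambda|X|+Z_1,\qquad X_l=\operatorname{sign}(X)\,\mathbf 1\{Y\ge t\}+Z_2 .$$
The mediator $Y$ carries no information about the sign of $X$. The edge from $X$ to $X_l$ therefore matters whenever $Y\ge t$, which has probability about $e^{-t^2/(2\kappa)}$.

The derivative of the leaf link in $X$ is nonzero only when $X$ is near $0$ and $Y\ge t$. There the noise alone must carry $Y$ above $t$, which has probability about $e^{-t^2/2}$. Hence $\Delta\approx R^\kappa$. The exponent is the score variance of the parent after the leaf is removed.

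### 4.2 The sharp bounds

For $\kappa\ge1$ and $0<D\le1$, define
$$\Psi_\kappa(D)=\frac{\delta}{\sqrt{1+(1-1/\kappa)\log(1/\delta)}},\qquad\delta=D^{1/\kappa}.$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $\kappa\ge1$ and $0<D\le1$:*

*(i) Every edge that satisfies Assumption 1 and has $\Delta\le D$ has $R\le C\,\Psi_\kappa(D)$.*

*(ii) Some model with at most three nodes, unit noise, smooth links and $|f_l|\le1$ satisfies Assumption 1 and has $\Delta\le D$ and $R\ge c\,\Psi_\kappa(D)$.*

The constants do not depend on $\kappa$, the number of nodes or the network. Inverting $\Psi_\kappa$ gives the following.

**Corollary 1.** *Fix $\kappa>1$. Among edges that satisfy Assumption 1 and have strength at least $\rho$, the infimum of the drop is $\Theta\big(\rho^\kappa\log^{\kappa/2}(1/\rho)\big)$ as $\rho\to0$, with constants depending only on $\kappa$.*

PICK estimates $J$, so it would be convenient if $J$ could replace $\kappa$. It cannot. One child can create a region of low density. A second child can be very steep inside that region at almost no cost in score variance, which makes the density there exponentially lower still. This can be repeated once per child.

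**Theorem 2.** *Let $k\ge1$.*

*(i) If $j$ has $k$ other children in $S$ and $R>0$, then*
$$\Delta\ge\frac1{\exp_k(128J/R^2)}.$$

*(ii) For every $J_0\ge4800$, there is a model with $k+2$ nodes, unit noise, smooth links and $|f_l|\le1$, in which every score variance of every ancestral set is at most $J_0$, and*
$$R\ge\frac1{50},\qquad\Delta\le\frac1{\exp_k(J_0/300)}.$$

**Sample complexity.** By *exact PICK* we mean one pass of the algorithm on $N$ observations, with the true scores and their derivatives supplied at the sample points. It removes the node whose diagonal Hessian entry has the smallest empirical variance. The parents of that node are the remaining nodes whose empirical score variance strictly drops. It repeats these steps, and any final pruning only deletes edges.

More generally, call a test *local* if it sees only the partial derivatives of $\log p_S$ at the sample points, for ancestral sets $S$. Derivatives of all orders are allowed, but those of odd order in $x_l$ are seen only in absolute value. With exact scores, the DAS statistic and the parent score for the edge $j\to l$ are of this form.

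**Theorem 3.** *For each $k\ge1$ there are static models on $k+2$ nodes, with unit noise and smooth links that are nonlinear in every argument, with $|f_l|\le1$ and $|\partial_jf_l|\le2$, of the following two kinds.*

*(a) For any $r\ge3$: the derivatives of the links of each positive order are bounded by constants depending only on the order, Assumption 1 holds with $\kappa=k+1$, and $R\ge\bar\Phi(r)/2$. Put $\pi=e^{-(k+1)(r-2)^2/2}$.*

*(b) For any $J_0\ge4800$: the conclusions of Theorem 2(ii) hold. Put $\pi=1/\exp_k(J_0/300)$.*

*Each model has a twin whose graph lacks only the edge $j\to l$, and the following hold for $N$ independent observations.*

1. *Exact PICK returns the true graph with probability at most $N\pi$.*
2. *The two error probabilities of any local test between the model and its twin sum to at least $1-N\pi$. Their population score variances on ancestral sets differ by at most $4\pi$.*
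3. *The probability that $X_jX_l>0$ is at least $1/2+R/3$ in the model and equals $1/2$ in the twin.*

By the last statement, a sign test needs $O(R^{-2})$ observations. This is a constant in case (b), and in case (a) with $r=3$. Local tests need a tower of height $k$ and $e^{\Omega(k)}$ observations, respectively. For fixed $k$ and $r\to\infty$, they need $R^{-(k+1)+o(1)}$.

These exponents and the tower height are optimal for finding the parents of a given leaf. If $|\sigma_j\partial_jf_l/\sigma_l|\le2$, then $s_j^S\ne s_j^{S\setminus l}$ at a sample point with probability at least $\Delta/4$. For a non-parent the two scores coincide. So $O(1/\Delta)$ independent observations suffice with exact scores, and Theorems 1(i) and 2(i) bound $1/\Delta$.

**A comparison without this loss.** The statistic of Kang et al. (2026) removes the candidate parent and examines the score of the leaf. It needs a separate marginal score for each candidate, so it gives up the computational saving of PICK. In exchange, its margin is linear in the strength.

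**Proposition 1.** *If $|f_l|\le\sigma_l$, then $\sigma_l^2\big[\operatorname{Var}(s_l^S)-\operatorname{Var}(s_l^{S\setminus j})\big]\ge R/4$.*

## 5 Conclusion

The variance comparison in PICK is correct in the population, but its margin can be far smaller than the strength of the edge. With bounded slopes the worst case is a power law with exponent $\kappa$. With bounded score variances alone it is an inverse tower.

These are worst-case results, and the examples with a small drop use an interaction between the parent and its other children. The guarantees cover contemporaneous parents only. The sample bounds concern exact scores, and we have not analysed the bias of the kernel estimator used in the implementation of PICK.

## Appendix A. Proofs and theoretical analysis

### A.1 A standard form

Let $V$ consist of $U$ and the non-descendants of $j$ in $S\setminus\{j\}$. Put $X=Z_j$, which is independent of $V$. Given $V$, the variable $X_j$ is an affine function of $X$, and $\partial_x=\sigma_j\partial_j$.

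List the descendants of $j$ in $S\setminus\{j,l\}$ in causal order and divide each by its noise level. They become
$$Y_i=F_i(X,V,Y_1,\dots,Y_{i-1})+Z_i,\qquad i=1,\dots,q,$$
where $F_i$ depends on $x$ only for children of $j$. Identify $Y$ with $(V,Y_1,\dots,Y_q)$, and let $dy$ be the product of the law of $V$ and Lebesgue measure. Then $(X,Y)$ has density
$$p(x,y)=\varphi(x)\prod_i\varphi\big(y_i-F_i(x,y)\big),$$
and
$$\psi:=\partial_x\log p=-X+\sum_iZ_i\,\partial_xF_i .$$
We have $\sigma_js_j^{S\setminus l}=\psi$ and $\sigma_js_j^S=\psi+Z_l\,\partial_xh$. The summands are centred and orthogonal, which gives the formulas for $J$ and $\Delta=\mathbb E(\partial_xh)^2$. Write $\mathbb P_s$ and $\mathbb E_s$ for the law of $Y$ given $X=s$.

**Lemma 2.** *Suppose Assumption 1 holds with $\Lambda=\sqrt{\kappa-1}>0$.*

*(i) $\mathbb P(|\psi|>t)\le2e^{-t^2/(2\kappa)}$ for $t\ge0$.*

*(ii) If $\mathbb P_s(A)=\bar\Phi(\tau)$ and $a>0$, then $\mathbb P_{s+a}(A)\le\bar\Phi(\tau-\Lambda a)$.*

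*Proof.* (i) Integrating out $Z_q,\dots,Z_1,X$ in turn shows that $\exp\{\lambda\psi-\lambda^2(1+\sum_i(\partial_xF_i)^2)/2\}$ has mean one. Hence $\mathbb Ee^{\lambda\psi}\le e^{\lambda^2\kappa/2}$, and the Chernoff bound applies.

(ii) Put $v_i=F_i(s+a,Y)-F_i(s,Y)$, so that $\|v\|\le\Lambda a$. Under $\mathbb P_s$, the likelihood ratio of $\mathbb P_{s+a}$ is $\exp(\sum_iv_iZ_i-\|v\|^2/2)$. Add an independent standard normal $Z_{q+1}$ and put $v_{q+1}=(\Lambda^2a^2-\|v\|^2)^{1/2}$.

The same successive integration shows that $W=(\Lambda a)^{-1}\sum_{i\le q+1}v_iZ_i$ has moment generating function $e^{\lambda^2/2}$. So $W$ is standard normal, and
$$\mathbb P_{s+a}(A)=\mathbb E_s\big[e^{\Lambda aW-\Lambda^2a^2/2}\mathbf 1_A\big].$$
Among events of probability $\bar\Phi(\tau)$, the right side is largest for $\{W>\tau\}$, where it equals $\bar\Phi(\tau-\Lambda a)$. ∎

### A.2 Proofs of Lemma 1 and Proposition 1

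Let $v=\mathbb E\operatorname{Var}(h\mid Y)$ and $\bar h=\mathbb E[h\mid Y]$. Clearly $R\le v$. Clipping $\gamma$ to $[-1,1]$ cannot increase the loss, and then $(h-\gamma)^2\le4\min\{(h-\gamma)^2,1\}$. Thus $v\le4R$.

The mutual information equals $\mathbb E\,\mathrm{KL}(N(h,1)\,\|\,\mu_Y)$, where $\mu_Y$ is the law of $h+Z_l$ given $Y$. Replacing $\mu_Y$ by $N(\bar h,1)$ gives the upper bound $v/2$. By Hoeffding's lemma, the centred moment generating function of $\mu_Y$ is at most $e^{\lambda^2}$. The variational formula for relative entropy then gives
$$\mathrm{KL}\ge\sup_\lambda\{\lambda(h-\bar h)-\lambda^2\}=(h-\bar h)^2/4.$$
This proves Lemma 1.

For Proposition 1, note that $\sigma_ls_l^S=-Z_l$ and $\sigma_ls_l^{S\setminus j}=-\mathbb E[Z_l\mid X_l,Y]$. The difference of their variances is $\mathbb E\operatorname{Var}(h\mid X_l,Y)$. Given $Y$, let $\nu$ be the law of $h$, and let $\mu\le(2\pi)^{-1/2}$ be the density of $h+Z_l$. The conditional value of the difference is
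$$\frac12\iint(a-a')^2\int\frac{\varphi(t-a)\varphi(t-a')}{\mu(t)}\,dt\;\nu(da)\,\nu(da').$$
The inner integral is at least $e^{-(a-a')^2/4}/\sqrt2\ge1/(e\sqrt2)>1/4$. So the difference is at least $v/4\ge R/4$. ∎

### A.3 Proof of Theorem 1(i)

If $\kappa=1$, then $X$ is independent of $Y$, and the Gaussian Poincaré inequality gives $R\le\Delta$. Assume $\kappa>1$, and put $\Lambda=\sqrt{\kappa-1}$ and $b=\Lambda/\sqrt\kappa<1$. We prove that, for every $r\ge1$,
$$R\le\frac{432\,e^{2\kappa+\Lambda^2r^2/2}}{1+br}\,\Delta+\frac{22\,e^{-r^2/2}}{r}.\tag{1}$$

We take $\gamma(y)=h(0,y)$ in the definition of $R$ and treat $X\ge0$. The case $X\le0$ follows by reflection. For $s\ge0$ define
$$Q(s,y)=\int_s^\infty p(x,y)\,dx,\qquad M=Q/p,$$
$$r_s=\Big(r-\frac s{2b}\Big)_+,\qquad m(s)=e^{\Lambda^2r_s^2/2},\qquad G=M/m.$$
Let $K=6e^\kappa$ and $s^*(y)=\inf\{s\ge0:G(s,y)>K\}$, with $\inf\emptyset=\infty$. We show that $X$ rarely exceeds $s^*(Y)$, and that a Hardy inequality holds below $s^*(Y)$.

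**Step 1: a bound at fixed $s$.** Let $A=\{y:G(s,y)>6\}$. We claim that
$$\beta(s):=\int_AQ(s,y)\,dy\le2\bar\Phi\Big(r+\frac s{2b}\Big).\tag{2}$$
Write $\mathbb P_s(A)=\bar\Phi(\tau_A)$, let $Z$ be standard normal, and set
$$M^\circ(z)=\int_0^\infty e^{(\Lambda z-s)a-\kappa a^2/2}\,da.$$
By Lemma 2(ii),
$$\mathbb E_s[M\mathbf 1_A]=\int_0^\infty e^{-sa-a^2/2}\,\mathbb P_{s+a}(A)\,da\le\int_0^\infty e^{-sa-a^2/2}\,\bar\Phi(\tau_A-\Lambda a)\,da=\mathbb E\big[M^\circ(Z)\mathbf 1\{Z>\tau_A\}\big].$$
All these quantities are finite.

Let $\tau=\sqrt\kappa\,r_s+s/\Lambda$. For $z\le\tau$, extending the integral to the whole line gives
$$M^\circ(z)\le M^\circ(\tau)\le\sqrt{2\pi/\kappa}\;m(s)\le3m(s).$$
Therefore
$$\mathbb E_s[M\mathbf 1_A]\le3m(s)\,\mathbb P_s(A)+\mathbb E\big[M^\circ(Z)\mathbf 1\{Z>\tau\}\big].$$
Since $M>6m(s)$ on $A$, the first term is at most half the left side. Absorbing it and multiplying by $\varphi(s)$ gives
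$$\beta(s)\le2\int_0^\infty\varphi(s+a)\,\bar\Phi(\tau-\Lambda a)\,da\le2\bar\Phi\Big(\frac{\tau+\Lambda s}{\sqrt\kappa}\Big)=2\bar\Phi\Big(r_s+\frac sb\Big).$$
This implies (2).

**Step 2: the probability of passing $s^*$.** Since $\Lambda^2/b=\kappa b\le\kappa$,
$$\partial_s\log G=-\frac1M-\psi+\frac{\Lambda^2r_s}{2b}\le\frac52\kappa r+(|\psi|-2\kappa r)_+ .$$
Suppose $X\ge s^*(Y)$. Then either $G(0,Y)>6$, or $\log G(\cdot,Y)$ rises by $\kappa$ over a subinterval of $[0,X]$ on whose interior $6<G\le K$. Taking expectations and using Fubini's theorem,
$$\mathbb P(X\ge s^*(Y))\le\beta(0)+\frac1\kappa\int_0^\infty\!\!\int Q\,\Big[\frac52\kappa r+(|\psi|-2\kappa r)_+\Big]\mathbf 1\{6<G\le K\}\,dy\,ds.$$
Where $G\le K$ we have $Q\le Km(0)p$. So the right side is at most
$$\beta(0)+\frac{5r}2\int_0^\infty\beta(s)\,ds+\frac{Km(0)}\kappa\,\mathbb E(|\psi|-2\kappa r)_+ .$$

By (2), $\beta(0)\le2\varphi(r)/r$ and $\int_0^\infty\beta\le4\int_r^\infty\bar\Phi\le4\varphi(r)/r^2$. By Lemma 2(i), the last expectation is at most $e^{-2\kappa r^2}/r$. Finally, $\kappa+\Lambda^2r^2/2-2\kappa r^2\le-r^2/2$ for $r\ge1$. Hence
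$$\mathbb P(X\ge s^*(Y))\le\frac{12\varphi(r)+6e^{-r^2/2}}r\le\frac{11e^{-r^2/2}}r.\tag{3}$$

**Step 3: a Hardy inequality below $s^*$.** We use the following theorem of Muckenhoupt (1972). If $p$ is positive and continuous on $[0,a)$, where $a\le\infty$, and $u\in C^1$ has $u(0)=0$, then
$$\int_0^au^2p\le4B\int_0^a(u')^2p,\qquad B=\sup_{0<x<a}\Big(\int_x^ap\Big)\Big(\int_0^x\frac1p\Big).$$

Fix $y$ and take $a=s^*(y)$. For $x<a$, the product defining $B$ is at most
$$\int_0^xM(s)\,\frac{Q(x)}{Q(s)}\,ds.$$
For $2br\le s\le x$ we have $M\le K$. Since $(\log Q)'=-1/M$, this gives $Q(x)/Q(s)\le e^{-(x-s)/K}$, so this range contributes at most $K^2$.

For $s\le2br$ we use $Q(x)\le Q(s)$. This range contributes at most
$$K\int_0^{2br}m(s)\,ds=2bK\int_0^re^{\Lambda^2t^2/2}\,dt\le Km(0)\min\Big\{2br,\frac4{br}\Big\}\le\frac{8Km(0)}{1+br},$$
where we used $t^2\le rt$ and $\Lambda\ge b$. Also $1+br\le2e^{b^2r^2/2}\le2m(0)$, and $K\ge8$. Therefore $B\le3K^2m(0)/(1+br)$.

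Apply the inequality to $u=h(\cdot,y)-h(0,y)$ and integrate over $y$:
$$\mathbb E\big[(h(X,Y)-h(0,Y))^2\mathbf 1\{0\le X<s^*(Y)\}\big]\le\frac{12K^2m(0)}{1+br}\,\mathbb E\big[(\partial_xh)^2\mathbf 1\{X\ge0\}\big].$$
On $\{X\ge s^*(Y)\}$ the truncated loss is at most one. Adding (3), and then the reflected bounds, proves (1).

**Step 4: the choice of $r$.** Let $\delta=D^{1/\kappa}$. If $\delta>e^{-4}$, then $\Psi_\kappa(D)\ge e^{-4}/\sqrt5$, and $R\le1$ suffices.

Otherwise take $r^2=2\log(1/\delta)-4$, so that $r^2\ge\log(1/\delta)\ge4$. Then $e^{2\kappa+\Lambda^2r^2/2}D=e^{-r^2/2}=e^2\delta$. Since $1/r\le2/(1+br)$, inequality (1) gives
$$R\le\frac{476e^2\delta}{1+br}\le476e^2\,\Psi_\kappa(D).\qquad∎$$

### A.4 Proof of Theorem 1(ii)

Fix a smooth, odd, nondecreasing function $\chi$ with $\chi=1$ on $[1,\infty)$ and $|\chi'|\le2$. Fix a smooth nondecreasing function $g$ with $g=0$ on $(-\infty,-1]$, $g=1$ on $[0,\infty)$ and $|g'|\le2$.

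In all our examples, $(X,Y)$ and $(-X,Y)$ have the same law, $h$ is odd in $x$, and $|h|\le1$. For every $\gamma$, one of $|h-\gamma|$ and $|h+\gamma|$ is at least $|h|$. Averaging over the sign of $X$ gives
$$R\ge\tfrac12\mathbb Eh^2\ge\mathbb P(h=1).\tag{4}$$

**The construction.** Let $\kappa>1$, with $\Lambda$ and $b$ as above. For $k\ge1$ and positive $\varepsilon,\eta,r$ with $\varepsilon\le br$, set
$$Y_c=\frac\Lambda{\sqrt k}\sqrt{X^2+\varepsilon^2}+Z_c\quad(c\le k),\qquad\bar Y=\frac1{\sqrt k}\sum_cY_c,$$
$$h=\chi(X/\varepsilon)\;g\Big(\frac{\bar Y-\sqrt\kappa\,r}\eta\Big).\tag{5}$$
Assumption 1 holds, and $\bar Y=\Lambda\sqrt{X^2+\varepsilon^2}+\bar Z$ with $\bar Z$ standard normal.

The variable $W=(\Lambda X+\bar Z)/\sqrt\kappa$ is standard normal and independent of $X-bW$. If $W\ge r$ and $X-bW\ge0$, then $h=1$. So (4) gives
$$R\ge\bar\Phi(r)/2.\tag{6}$$
The derivative $\partial_xh$ vanishes outside $\mathcal A=\{|X|\le\varepsilon,\ \bar Y\ge\sqrt\kappa\,r-\eta\}$. Hence
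$$\mathbb P(\mathcal A)\le\varepsilon\,\bar\Phi\big(\sqrt\kappa\,r-\eta-\sqrt2\Lambda\varepsilon\big),\qquad\Delta\le4\varepsilon^{-2}\,\mathbb P(\mathcal A).\tag{7}$$

Now take $k=1$. Let $\delta=D^{1/\kappa}$ and $\vartheta=(1-1/\kappa)\log(1/\delta)$, so that $\Psi_\kappa(D)=\delta/\sqrt{1+\vartheta}$.

**Case $\vartheta\ge5$.** Put $r^2=2\log(b/\delta)+10$. Then $2\vartheta-1\le b^2r^2\le2\vartheta+10$, so $r\ge br\ge3$. Take $\varepsilon=1/(br)$ and $\eta=\sqrt\kappa/r$. By (7) and $\bar\Phi(t)\le\varphi(t)/t$,
$$\Delta\le4br\,\bar\Phi\big(\sqrt\kappa\,(r-3/r)\big)\le2.4\,b\,e^{-\kappa(r^2-6)/2}\le b\,e^{-\kappa(r^2-8)/2}.$$
Since $b^{1/\kappa}=b\cdot b^{-b^2}\le eb$, we get $\Delta^{1/\kappa}\le be^{5-r^2/2}=\delta$. By (6), $R$ is at least a constant times
$$\frac{e^{-r^2/2}}r=\frac{e^{-5}\delta}{br}\ge\frac{e^{-5}\delta}{\sqrt{2\vartheta+10}},$$
as required.

**Case $\vartheta<5$ and $\kappa>2$.** Here $\delta>e^{-10}$. Apply the first case with $e^{-10}$ in place of $\delta$. The resulting model has $\Delta\le D$ and strength at least a universal constant, while $\Psi_\kappa\le1$.

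**Case $\vartheta<5$ and $\kappa\le2$.** Use two nodes and $h=\sqrt D\,\chi(X)/2$. Then $\Delta\le D$, and by (4), $R$ is at least a constant times $D=\delta e^{-\kappa\vartheta}\ge e^{-10}\delta$. ∎

### A.5 Proof of Theorem 2

**Part (i).** Number the children in $\mathcal C$ as $1,\dots,k$ in causal order, with standardised links $F_c$ and noises $Z_c$. For a function $w$, write
$$\operatorname{osc}w=\sup_s|w(s,Y)-w(X,Y)|,$$
where $s$ lies between $0$ and $X$. Define
$$a^2=\frac4R,\qquad L=\frac{32J}{R^2},\qquad t_0=0,\qquad t_{c+1}=Le^{2t_c},$$
$$\Gamma_c=\sum_{i\le c}\Big(\frac{Z_i^2}2+(\operatorname{osc}F_i)^2\Big),\qquad E_c=\{|X|\le a,\ \Gamma_i\le t_i\text{ for all }i\le c\}.$$

Let $p_c$ be the joint density of $X$, $V$ and the descendants that precede child $c+1$, with $p_k=p$. Only the factors of $X$ and of the first $c$ children depend on $x$. For $s$ between $0$ and $X$ we have $\varphi(X)\le\varphi(s)$. So on $E_c$,
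$$\log\frac{p_c(X,Y)}{p_c(s,Y)}\le\sum_{i\le c}\Big(|Z_i|\operatorname{osc}F_i+\tfrac12(\operatorname{osc}F_i)^2\Big)\le\Gamma_c\le t_c .$$

Let $w$ be a function of the arguments of $p_c$ that is $C^1$ in $x$. By Cauchy–Schwarz, $(\operatorname{osc}w)^2\le a\,|\int_0^X(\partial_xw(s,Y))^2ds|$ on $E_c$. Take expectations and bound $p_c(x,y)$ by $e^{t_c}p_c(s,y)$. For fixed $s$, the variable $x$ ranges over an interval of length at most $a$. Thus
$$\mathbb E\big[\mathbf 1_{E_c}(\operatorname{osc}w)^2\big]\le a^2e^{t_c}\,\mathbb E(\partial_xw)^2.\tag{8}$$

For $c<k$, take $w=F_{c+1}$ to obtain
$$\mathbb E[\mathbf 1_{E_c}\Gamma_{c+1}]\le t_c+\tfrac12+a^2e^{t_c}(J-1)\le a^2Je^{t_c}.$$
Markov's inequality gives $\mathbb P(E_c\setminus E_{c+1})\le a^2Je^{-t_c}/L=Re^{-t_c}/8$. Since $t_c\ge c$, these probabilities sum to at most $R/4$. Also $\mathbb P(|X|>a)\le R/4$, so $\mathbb P(E_k)\ge1-R/2$.

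Now apply (8) with $c=k$ and $w=h$. Taking $\gamma=h(0,\cdot)$ gives $R\le R/2+a^2e^{t_k}\Delta$. Since $t_k\ge L\ge8/R^2$,
$$\Delta\ge R^2e^{-t_k}/8\ge e^{-4t_k}.$$
For $c\ge1$ we have $4L\le e^{2L}\le e^{2t_c}$, so $4t_{c+1}\le e^{4t_c}$. By induction, $e^{4t_k}\le\exp_k(4L)$, which proves (i).

**Part (ii).** Let $T_1=J_0/300\ge16$ and $T_{c+1}=e^{T_c}$. Choose smooth even cutoffs with values in $[0,1]$ as follows.

- For $c\ge1$, $\omega_c(t)$ equals $1$ for $|t|\le1+2^{-c}$ and $0$ for $|t|\ge1+2^{1-c}$, with $|\omega_c'|\le2^{c+1}$.
- $\omega_*(t)$ equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$, with $|\omega_*'|\le4$.

Let $X$ be standard normal and $Y_c=F_c+Z_c$ for $c\le k$, where
$$F_c=4\sqrt{T_c}\;\omega_c(X)\prod_{i<c}\omega_c\Big(\frac{Y_i}{\sqrt{T_i}}\Big),\qquad h=\chi(X)\prod_{i\le k}\omega_*\Big(\frac{Y_i}{\sqrt{T_i}}\Big).\tag{9}$$

Let $B_c$ be the event that $|X|$ and all $|Y_i|/\sqrt{T_i}$ with $i\le c$ are at most $1+2^{-c}$. On $B_c$ we have $F_c=4\sqrt{T_c}$ and $Y_c\le2\sqrt{T_c}$, so $Z_c\le-2\sqrt{T_c}$. Hence
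$$\mathbb P(B_c)\le e^{-2T_c}=T_{c+1}^{-2}.$$

*Score variances.* Each squared first derivative of $F_c$ is at most $64\cdot4^cT_c$. For $c\ge2$ it vanishes outside $B_{c-1}$, so its mean is at most $64\cdot4^c/T_c$. These bounds sum to less than one, because $T_c\ge8^{c-2}e^{16}$. The first derivatives of $h$ are at most $2$ in absolute value. Every score variance of an ancestral set is therefore at most $1+256T_1+1+4\le J_0$.

*The drop.* The derivative $\partial_xh$ vanishes outside
$$\mathcal A=\{|X|\le1,\ |Y_i|\le\sqrt{T_i}\text{ for all }i\}\subseteq B_k.$$
So $\Delta\le4T_{k+1}^{-2}\le1/T_{k+1}=1/\exp_k(J_0/300)$.

*The strength.* Every $F_c$ is even in $x$ and vanishes for $X\ge2$. By (4),
$$R\ge\bar\Phi(2)\prod_{i\le k}\Big(1-2\bar\Phi\big(\sqrt{T_i}/2\big)\Big)\ge0.95\,\bar\Phi(2)>\frac1{50}.\qquad∎$$

### A.6 Proof of Theorem 3

For (a), use (5) with $\Lambda=\sqrt k$ and $\varepsilon=\eta=1$. The condition $\varepsilon\le br$ holds because $b^2\ge1/2$. The derivative bounds are immediate, and (6) bounds $R$. Since $1+\sqrt{2k}\le2\sqrt\kappa$, inequality (7) gives $\mathbb P(\mathcal A)\le\pi$. For (b), use (9), where again $\mathbb P(\mathcal A)\le\pi$. Each link is either $\sqrt{1+x^2}$, or is bounded and nonconstant in each argument. So all links are nonlinear in every argument.

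In both cases $X_j=X$ and $h(x,y)=\chi(x)H(y)$, with $0\le H\le1$ and $|\partial_iH|\le2$. The closed set $\mathcal A$ contains $\{|x|\le1,\ y\in\operatorname{supp}H\}$. The twin has leaf link $H(y)$ and is otherwise the same. Every other node is an ancestor of $l$ in both models. They therefore have the same ancestral sets, and the same marginal law on each proper one.

With probability at least $1-N\pi$, no observation lies in $\mathcal A$.

*Statement 1.* If PICK first removes a node other than $l$, it loses the edge from that node to $l$. If it first removes $l$ and no observation lies in $\mathcal A$, then $s_j^S=s_j^{S\setminus l}$ at every sample point. The empirical variance does not drop, and the edge $j\to l$ is lost.

*Statement 2.* Couple the models by using the same $(X,Y)$ and the leaves
$$X_l^{\rm twin}=H(Y)+Z,\qquad X_l=h(X,Y)+\operatorname{sign}(X)Z.$$
Near an observation outside $\mathcal A$, we have $h(x,y)=\operatorname{sign}(X)H(y)$. Hence $X_l=\operatorname{sign}(X)X_l^{\rm twin}$, and the two joint log-densities agree locally after the change of variable $x_l\mapsto\operatorname{sign}(X)x_l$. Derivatives of even order in $x_l$ therefore agree, and the others agree in absolute value. A local test receives the same input in both models with probability at least $1-N\pi$.

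The squared first derivatives of the two leaf links agree outside $\mathcal A$ and lie in $[0,4]$. So the population score variances differ by at most $4\pi$.

*Statement 3.* In the twin, $\operatorname{sign}(X)$ is a fair sign independent of $X_l$. In the model, $\operatorname{sign}(X)h=|h|$. Concavity of $\Phi$ on $[0,1]$ then gives
$$\mathbb P(X_jX_l>0)=\mathbb E\,\Phi(|h|)\ge\frac12+\frac{\mathbb E|h|}3\ge\frac12+\frac R3,$$
where the last step uses $R\le\mathbb Eh^2\le\mathbb E|h|$. ∎
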